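\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eqdef}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}

\title{On Optimal Power Control with Lookahead for Bernoulli Energy Arrivals: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an energy harvesting transmitter that sees $w\ge1$ slots ahead and whose battery, independently in each slot, is either refilled completely or receives nothing. Zibaeenejad, Yang, and Chen described the throughput-optimal policy for the additive white Gaussian noise channel by a recursion, and enclosed both the policy and its throughput between asymptotically tight finite-dimensional bounds. A short, self-contained proof of their full theorem is given. Optimality among all policies follows from a telescoping sum, uniqueness and convergence from one comparison of two solutions of the recursion, and the remaining bounds from Jensen's inequality. No theory of Markov decision processes, renewal theorem, or Karush--Kuhn--Tucker analysis is needed. The proof also shows that the approximations of the policy converge geometrically in each coordinate.
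\end{abstract}

\section{Introduction}

A transmitter powered by energy harvesting (EH) must balance two risks. Energy spent now may be needed later, while energy saved may be lost when the battery overflows. The best compromise depends on how much the transmitter knows about future arrivals.

In offline power control all arrivals are known in advance, and the optimal schedules are found in \cite{YU12,TY12}. In online power control only past and present arrivals are known. Reference \cite{SO16} solves this problem for Bernoulli arrivals, \cite{ABU17} treats general concave rewards, and \cite{YC20} derives a maximin optimal policy from the Bernoulli solution.

Power control with a lookahead window lies between these two models. For Bernoulli arrivals, Zibaeenejad and Chen \cite{ZC19} characterized the optimal policy by a recursion and approximated it from above. Zibaeenejad, Yang, and Chen \cite{ZYC22} added an approximation from below and the corresponding upper bound on the throughput. The combined statement is their main result, \cite[Th.~3]{ZYC22}. More recently, one-step lookahead over fading channels has been studied by approximate methods \cite{Wu26}. The monograph \cite{YC25} also covers lookahead. Its full text was not available to us, so we compare proofs with \cite{ZC19,ZYC22}.

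The proof in \cite{ZYC22} obtains an optimal stationary policy from a theorem of Kurano \cite{Kur89} and evaluates it by renewal theory. It then carries out two Karush--Kuhn--Tucker analyses and identifies the limits of their solutions with the optimizer. The direction of the approximation from below rests on a separate lemma on weighted sums, whose hypothesis is checked by an explicit calculation for the logarithm.

In this paper, we solve the recursion first and verify optimality afterwards. Three observations suffice.
\begin{enumerate}
\item The recursion says that the marginal reward is a martingale between arrivals. A tangent-line inequality then telescopes and bounds the throughput of every policy.
\item Along two solutions of the recursion, the difference of marginal rewards grows geometrically. Since marginal rewards are bounded, this gives uniqueness and convergence at once. It also gives a convergence rate for the policy, which \cite{ZYC22} notes as unknown.
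\item The lemma on weighted sums can be replaced by Jensen's inequality for the concave function $z\R'(z)$, where $\R$ is the reward. The same inequality for $\R$ gives the throughput bound.
\end{enumerate}

The theorem, the form of the policy, and the two approximations are due to \cite{ZC19,ZYC22}. So is the fact that the recursion preserves order \cite[Lemma~7]{ZC19}, which our second observation makes quantitative. The telescoping argument adapts the classical proof that Euler equations are sufficient in concave programs \cite[Th.~4.15]{SLP89}. We solve the recursion backward from the leftover energy, in the spirit of the endogenous gridpoint method \cite{Car06}. Concavity of $z\R'(z)$ is a familiar condition in the theory of saving under risk \cite{RS71}, and the effect of early information on saving is studied in \cite{EGT05}. None of these results is assumed below. We do not revisit the results of \cite{ZYC22} on non-Bernoulli arrivals.

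Section~\ref{sec:def} fixes the model. Section~\ref{sec:main} states the theorem and reduces the control problem to the recursion. Section~\ref{sec:approach} analyzes the recursion, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

Notation: $\N$ is the set of positive integers, $\E$ denotes expectation, and $\log$ is the binary logarithm. Numbered items of \cite{ZC19,ZYC22} refer to the arXiv versions.

\section{Problem Definitions}\label{sec:def}

Fix a battery capacity $B>0$, a channel gain $\gamma>0$, a window size $w\in\N$, and $p\in(0,1)$, and put $q\eqdef1-p$. The arrivals $(E_\tau)_{\tau\in\N}$ are independent, each equal to $B$ with probability $p$ and to $0$ with probability $q$. Given an initial level $\beta\in[0,B]$, the battery evolves as
\[
B_1=\min\{\beta+E_1,B\},\qquad B_{\tau+1}=\min\{B_\tau-A_\tau+E_{\tau+1},B\},
\]
where $A_\tau\in[0,B_\tau]$ is the energy spent in slot $\tau$. The reward in that slot is $\R(A_\tau)$, where
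\[
\R(z)\eqdef\tfrac12\log(1+\gamma z),\qquad z\ge0.
\]
Note that $\R(0)=0$ and that $\R'$ is continuous, positive, and strictly decreasing on $[0,\infty)$.

\begin{definition}
A \emph{policy} $\pi$ chooses each $A_\tau$ as a function of $\beta,E_1,\ldots,E_{\tau+w}$. It is \emph{stationary} if $A_\tau=\mathcal{A}(B_\tau,E_{\tau+1},\ldots,E_{\tau+w})$ for a fixed function $\mathcal{A}$. Its $T$-horizon throughput and the \emph{maximum average throughput} are
\[
\Gamma_T^\pi\eqdef\frac1T\sum_{\tau=1}^T\E\R(A_\tau),\qquad
\Gamma^*\eqdef\sup_\pi\liminf_{T\to\infty}\Gamma_T^\pi .
\]
A policy attaining the supremum is \emph{optimal}.
\end{definition}

\begin{definition}
A finite or infinite sequence $x=(x_i)$ is \emph{admissible} if it is nonnegative and its sum is at most $B$. Its \emph{residuals} are $r_i=r_i(x)\eqdef B-\sum_{j=1}^i x_j$, with $r_0=B$. A \emph{chain} is an admissible sequence that satisfies
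\begin{equation}\label{eq:rec}
\R'(x_i)=p\R'\Bigl(\frac{r_i}{w}\Bigr)+q\R'(x_{i+1})
\end{equation}
for every $i\in\N$ for which $x_{i+1}$ is defined.
\end{definition}

The \emph{sequence of a stationary policy} is given by $x_i=\mathcal{A}(r_{i-1},0,\ldots,0)$. It lists what the policy spends, starting from a full battery, while the window stays empty.

\section{Maximum Average Throughput for Bernoulli Energy Arrivals}\label{sec:main}

Divide time into cycles, which begin at slot $1$ and at every later slot with $E_\tau=B$. Let $I_\tau\in\N$ be the position of slot $\tau$ in its cycle, and let $D_\tau\eqdef\min\{d\in\N:E_{\tau+d}=B\}$. For an admissible infinite sequence $x$, the policy $\pi_x$ starts with $\beta=B$ and spends
\begin{equation}\label{eq:policy}
A_\tau=\begin{cases}
x_{I_\tau},&D_\tau>w,\\
B_\tau/D_\tau,&D_\tau\le w.
\end{cases}
\end{equation}
The window reveals which case holds, and in the first case $B_\tau=r_{I_\tau-1}\ge x_{I_\tau}$, so $\pi_x$ is a valid policy.

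If $x$ is positive, the levels $r_0,r_1,\ldots$ are distinct. Then $\pi_x$ is a stationary policy: facing an empty window, it spends $x_i$ at level $r_{i-1}$ and, say, nothing at other levels. Started from any other $\beta$, this stationary policy acts in the same way from the second cycle on. The first cycle has finite mean length, so the long-term throughput is unchanged.

The throughput of $\pi_x$ will turn out to be
\begin{equation}\label{eq:Tinf}
\T_\infty(x)\eqdef C+\sum_{k=1}^\infty pq^{k+w-1}\Bigl(\R(x_k)+pw\R\Bigl(\frac{r_k}{w}\Bigr)\Bigr),
\qquad
C\eqdef\sum_{k=1}^w p^2q^{k-1}k\R\Bigl(\frac Bk\Bigr).
\end{equation}
To truncate this series, let $K$ be a random variable with $\Pr\{K=k\}=pq^{k-w}$ for $k\ge w$, and define two terminal rewards
\[
\lo\V(r)\eqdef w\R\Bigl(\frac rw\Bigr),\qquad
\up\V(r)\eqdef\E\Bigl[K\R\Bigl(\frac rK\Bigr)\Bigr].
\]
Since $\R'$ is bounded, $\up\V$ can be differentiated term by term. The derivatives $\lo\V'(r)=\R'(r/w)$ and $\up\V'(r)=\E\R'(r/K)$ are continuous and strictly decreasing, and both lie in $[\R'(r/w),\R'(0)]$. For $\V\in\{\lo\V,\up\V\}$ and $N\in\N$, consider the objective
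\begin{equation}\label{eq:TN}
\T_N(x)\eqdef C+\sum_{k=1}^{N-1}pq^{k+w-1}\Bigl(\R(x_k)+pw\R\Bigl(\frac{r_k}{w}\Bigr)\Bigr)
+pq^{N+w-1}\bigl(\R(x_N)+\V(r_N)\bigr)
\end{equation}
and the terminal condition
\begin{equation}\label{eq:term}
\R'(x_N)=\V'(r_N).
\end{equation}
We write $\lo\T_N$ and $\up\T_N$ for the two objectives. They are the functions in \cite[Eqs.~(17), (24)]{ZYC22}, and \eqref{eq:rec} with \eqref{eq:term} gives the systems in \cite[Eqs.~(18), (26)]{ZYC22}.

The next theorem contains \cite[Th.~3]{ZYC22} and the results summarized there, namely \cite[Ths.~5 and~7, Props.~1 and~2]{ZYC22}. The rate \eqref{eq:rate} is an addition.

\begin{theorem}[Theorems~\ref{th:lower} and~\ref{th:upper}, Propositions~\ref{pr:verify} and~\ref{pr:gap}, and Lemmas~\ref{le:compare} and~\ref{le:finite}]\label{th:main}
In the model of Section~\ref{sec:def}, the following statements hold.
\begin{enumerate}[(a)]
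\item Exactly one nonnegative sequence $\xi^*$ satisfies \eqref{eq:rec} for all $i\in\N$ and has sum $B$. It is positive and strictly decreasing, and $\xi_i^*<r_i(\xi^*)/w$ for all $i$.
\item For every $\beta$, the stationary policy $\pi_{\xi^*}$ is optimal and $\Gamma^*=\T_\infty(\xi^*)$. The sequence of every optimal stationary policy is $\xi^*$, which is also the only admissible maximizer of $\T_\infty$.
\item For each $N\in\N$, exactly one chain $\lo\xi^{(N)}$ of length $N$ satisfies \eqref{eq:term} with $\V=\lo\V$, and exactly one chain $\up\xi^{(N)}$ does so with $\V=\up\V$. For $i\le N$,
\begin{gather}
\up\xi_i^{(N)}<\up\xi_i^{(N+1)}<\xi_i^*<\lo\xi_i^{(N+1)}<\lo\xi_i^{(N)},\nonumber\\
\R'\bigl(\up\xi_i^{(N)}\bigr)-\R'\bigl(\lo\xi_i^{(N)}\bigr)\le q^{N-i}\R'(0).\label{eq:rate}
\end{gather}
Both approximations converge to $\xi_i^*$ as $N\to\infty$.
\item The values $\lo\Gamma_N\eqdef\lo\T_N(\lo\xi^{(N)})$ and $\up\Gamma_N\eqdef\up\T_N(\up\xi^{(N)})$ satisfy $\lo\Gamma_N\le\Gamma^*\le\up\Gamma_N$, and
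\begin{equation}\label{eq:gap}
\up\Gamma_N-\lo\Gamma_N<pq^{N+w}\R'(0)\,r_N\bigl(\up\xi^{(N)}\bigr)\le pq^{N+w}\R'(0)B.
\end{equation}
\end{enumerate}
\end{theorem}

The following proposition is the only place where the control problem enters. Applied with $\xi=\xi^*$, it shows that (a) implies (b).

\begin{prop}\label{pr:verify}
For every admissible infinite sequence $x$, we have $\lim_{T\to\infty}\Gamma_T^{\pi_x}=\T_\infty(x)$. If $\xi$ is an infinite chain, then every policy $\pi$, started from any $\beta$, satisfies
\[
\Gamma_T^\pi\le\Gamma_T^{\pi_\xi}+\frac{\R'(0)B}{T},\qquad T\in\N.
\]
If, in addition, $\pi$ is $\pi_x$ or a stationary policy with sequence $x$, and $x\ne\xi$, then $\limsup_{T\to\infty}\Gamma_T^\pi<\T_\infty(\xi)$.
\end{prop}

\begin{remark}
One may read $\R'(A_\tau)$ as the price of energy under $\pi_\xi$. By \eqref{eq:rec}, the price has no drift between arrivals, and just before an arrival no energy is left over. A competing policy therefore gains nothing by moving energy from one slot to another.
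\end{remark}

\section{A Comparison Approach for Characterizing the Optimal Sequence}\label{sec:approach}

Two chains of the same length never cross, and if they are long, their early entries are close.

\begin{lem}\label{le:compare}
Two chains $x$ and $y$ of length $N$ are either equal or strictly ordered in the same direction in every coordinate. Moreover,
\[
|\R'(x_i)-\R'(y_i)|\le q^{N-i}\R'(0),\qquad 1\le i\le N.
\]
\end{lem}

This allows the two finite systems to be treated together.

\begin{lem}\label{le:finite}
Let $N\in\N$ and $\V\in\{\lo\V,\up\V\}$. Exactly one chain $\xi$ of length $N$ satisfies \eqref{eq:term}, and it has the following properties.
\begin{enumerate}[(a)]
\item $0<\xi_N\le r_N(\xi)/w$, and $\xi_{i+1}<\xi_i<r_i(\xi)/w$ for $i<N$.
\item A chain $x$ of length $N$ is strictly below $\xi$ in every coordinate if $\R'(x_N)>\V'(r_N(x))$, and strictly above $\xi$ if $\R'(x_N)<\V'(r_N(x))$.
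\item $\xi$ is the only admissible maximizer of $\T_N$.
\end{enumerate}
\end{lem}

By (b), comparing the solutions for $N$ and $N+1$ takes only the sign of one number.

\subsection{A Lower Bound}

The objective $\lo\T_N$ describes a transmitter that, after $N$ slots with an empty window, stays silent until it sees an arrival. Its maximizers produce the optimal sequence in the limit.

\begin{theorem}\label{th:lower}
For each $i$, the entry $\lo\xi_i^{(N)}$ is strictly decreasing in $N\ge i$. The limits $\xi_i^*$ form the only infinite chain. This chain has sum $B$, is positive and strictly decreasing, and satisfies $\xi_i^*<r_i(\xi^*)/w$.
\end{theorem}

\subsection{An Upper Bound}

The objective $\up\T_N$ describes a transmitter that, after $N$ slots with an empty window, is told the number $K$ of slots left in the cycle. One inequality controls both its throughput and its spending.

\begin{lem}\label{le:jensen}
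Let $\G$ be continuous and strictly concave on $[0,\infty)$. If $a,b\ge0$ and $r=a+b>0$, then
\[
pw\G\Bigl(\frac rw\Bigr)+q\Bigl(\G(a)+\E\Bigl[K\G\Bigl(\frac bK\Bigr)\Bigr]\Bigr)
<\E\Bigl[K\G\Bigl(\frac rK\Bigr)\Bigr].
\]
\end{lem}

The choice $\G(z)=z\R'(z)$ gives the next theorem, and the choice $\G=\R$ gives the upper bound in the proposition after it.

\begin{theorem}\label{th:upper}
For each $i$, the entry $\up\xi_i^{(N)}$ is strictly increasing in $N\ge i$ and converges to $\xi_i^*$.
\end{theorem}

\begin{prop}\label{pr:gap}
For every $N\in\N$, we have $\lo\Gamma_N\le\Gamma^*\le\up\Gamma_N$, and \eqref{eq:gap} holds.
\end{prop}

Theorem~\ref{th:main} is now assembled as follows. Part (a) is Theorem~\ref{th:lower}, and part (b) follows by Proposition~\ref{pr:verify}. Part (c) combines Lemma~\ref{le:finite} with Theorems~\ref{th:lower} and~\ref{th:upper}, the rate \eqref{eq:rate} being a case of Lemma~\ref{le:compare}. Part (d) is Proposition~\ref{pr:gap}.

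\begin{remark}
Since $\R'(z)=\R'(0)/(1+\gamma z)$, the rate \eqref{eq:rate} gives the explicit error bound
\[
\lo\xi_i^{(N)}-\up\xi_i^{(N)}\le\gamma^{-1}(1+\gamma B)^2q^{N-i}.
\]
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th:main} applies unchanged to any reward with $\R(0)=0$ whose derivative is continuous, positive, and strictly decreasing on $[0,\infty)$, provided that $z\R'(z)$ is strictly concave. The last condition is used only for the inequalities $\up\xi_i^{(N)}<\up\xi_i^{(N+1)}<\xi_i^*$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof of the theorem of Zibaeenejad, Yang, and Chen on lookahead power control with Bernoulli arrivals, together with a geometric rate for its approximations. The argument relies on the fact that every arrival fills the battery, which erases any difference between two policies. For other arrival laws this difference can persist, and the present proof does not cover them.

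\appendices

\section{Proofs of Results in Section~\ref{sec:main}}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:verify}]
The variables $I_\tau$ and $D_\tau$ are independent, with
\[
\Pr\{I_\tau=i,\,D_\tau=d\}=p^2q^{i+d-2},\qquad i<\tau,
\]
and the remaining event $\{I_\tau=\tau\}$ has probability $q^{\tau-1}\to0$. Given $(I_\tau,D_\tau)=(i,d)$, the cycle has length $\ell=i+d-1$, and $\pi_x$ spends
\[
x_i\ \text{ if } d>w,\qquad B/\ell\ \text{ if } \ell\le w,\qquad r_{\ell-w}/w\ \text{ if } d\le w<\ell.
\]
In the first case, the weights $p^2q^{i+d-2}$ sum over $d$ to $pq^{i+w-1}$. For a given $\ell$, the second case has $\ell$ pairs $(i,d)$ and the third has $w$ pairs, each of weight $p^2q^{\ell-1}$. As the rewards are bounded, $\E\R(A_\tau)\to\T_\infty(x)$, and the first assertion follows by averaging.

Now run $\pi$ and $\pi_\xi$ on the same arrivals, marking the actions and battery levels of $\pi_\xi$ with a star. Put
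\[
\Lambda_\tau\eqdef\R'(A_\tau^*),\qquad
\Delta_\tau\eqdef B_\tau-B_\tau^*,\qquad
\mathcal{F}_\tau\eqdef\sigma(E_1,\ldots,E_{\tau+w}).
\]
We first check that
\begin{equation}\label{eq:mart}
\E[\Lambda_{\tau+1}\mid\mathcal{F}_\tau]=\Lambda_\tau\quad\text{on }\{E_{\tau+1}=0\}.
\end{equation}
If $2\le D_\tau\le w$, then $A_{\tau+1}^*=A_\tau^*$. If $D_\tau>w$ and $I_\tau=i$, then $A_\tau^*=\xi_i$, and $A_{\tau+1}^*$ equals $r_i(\xi)/w$ or $\xi_{i+1}$ according as $E_{\tau+w+1}$ is $B$ or $0$. In this case \eqref{eq:mart} is exactly \eqref{eq:rec}.

Next,
\begin{equation}\label{eq:budget}
A_\tau-A_\tau^*\le\Delta_\tau-\Delta_{\tau+1}.
\end{equation}
Indeed, equality holds if $E_{\tau+1}=0$. If $E_{\tau+1}=B$, then $\Delta_{\tau+1}=0$, $A_\tau^*=B_\tau^*$, and $A_\tau\le B_\tau$.

Because $w\ge1$, the variable $\Delta_{\tau+1}$ is $\mathcal{F}_\tau$-measurable. It vanishes when $E_{\tau+1}=B$, so \eqref{eq:mart} gives $\E[\Lambda_\tau\Delta_{\tau+1}]=\E[\Lambda_{\tau+1}\Delta_{\tau+1}]$. By strict concavity,
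\[
U_\tau\eqdef\R(A_\tau^*)+\Lambda_\tau(A_\tau-A_\tau^*)-\R(A_\tau)
\]
is nonnegative, and positive when $A_\tau\ne A_\tau^*$. Multiplying \eqref{eq:budget} by $\Lambda_\tau>0$, taking expectations, and summing, we obtain
\begin{equation}\label{eq:telescope}
\sum_{\tau=1}^T\E\bigl[\R(A_\tau)-\R(A_\tau^*)+U_\tau\bigr]
\le\E[\Lambda_1\Delta_1]-\E[\Lambda_{T+1}\Delta_{T+1}]
\le\R'(0)B,
\end{equation}
since $\Delta_1\le0$ and $\Delta_{T+1}\ge-B$. This proves the second assertion.

For the third, choose $i$ with $x_i\ne\xi_i$. For $\tau>i$, the event $\{I_\tau=i,\,D_\tau>w\}$ has probability $pq^{i+w-1}$. On it, the cycle began with a full battery and the window has been empty ever since, so $A_\tau=x_i$ and $A_\tau^*=\xi_i$. Thus $\E U_\tau$ is at least a positive constant for all $\tau>i$. Divide \eqref{eq:telescope} by $T$ and let $T\to\infty$.
\end{IEEEproof}

\section{Proofs of Results in Section~\ref{sec:approach}}

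\begin{IEEEproof}[Proof of Lemma~\ref{le:compare}]
Equation \eqref{eq:rec} determines $x_{i+1}$ from $x_1,\ldots,x_i$, so $x_1=y_1$ implies $x=y$. Otherwise assume $x_1<y_1$, and put $\delta_i\eqdef\R'(x_i)-\R'(y_i)$. If $i<N$ and $x_j<y_j$ for all $j\le i$, then $r_i(x)>r_i(y)$, and \eqref{eq:rec} gives
\[
q\delta_{i+1}=\delta_i+p\Bigl(\R'\Bigl(\frac{r_i(y)}{w}\Bigr)-\R'\Bigl(\frac{r_i(x)}{w}\Bigr)\Bigr)>\delta_i>0.
\]
By induction, $x_i<y_i$ for all $i\le N$, and $0<\delta_i\le q^{N-i}\delta_N\le q^{N-i}\R'(0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:finite}]
Given $t\in[0,B]$, set $r_N=t$ and define $x_N$ by \eqref{eq:term}. Then, for $i=N-1,\ldots,1$, set $r_i=r_{i+1}+x_{i+1}$ and define $x_i$ by \eqref{eq:rec}. Each right-hand side lies between two values of $\R'$, so each $x_i\ge0$ is well defined and continuous in $t$. The total $t+\sum_{i=1}^N x_i$ is $0$ at $t=0$ and at least $B$ at $t=B$. It therefore equals $B$ for some $t>0$. For this $t$ the $r_i$ are the residuals of $x$, and we have a chain $\xi$ satisfying \eqref{eq:term}.

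(a) From $\R'(t/w)\le\V'(t)<\R'(0)$ we get $0<\xi_N\le r_N/w$. If $0<\xi_{i+1}\le r_{i+1}/w$, then $\xi_{i+1}<r_i/w$, and \eqref{eq:rec} places $\xi_i$ strictly between these two numbers. Backward induction gives the claim.

(b) By Lemma~\ref{le:compare}, a chain $x\ne\xi$ of length $N$ is strictly below or strictly above $\xi$. In the first case $x_N<\xi_N$ and $r_N(x)>r_N(\xi)$, so
\[
\R'(x_N)>\R'(\xi_N)=\V'(r_N(\xi))>\V'(r_N(x)).
\]
In the second case the inequalities are reversed. This proves (b) and the uniqueness of $\xi$.

(c) Substitute $x_k=r_{k-1}-r_k$ in \eqref{eq:TN}. The result is a strictly concave function of $(r_1,\ldots,r_N)$. Its partial derivative in $r_i$ is $pq^{i+w-1}$ times the right-hand side minus the left-hand side of \eqref{eq:rec} if $i<N$, and of \eqref{eq:term} if $i=N$. Hence its gradient vanishes at $\xi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
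The first $N$ entries of $\lo\xi^{(N+1)}$ form a chain $x$ with $x_N<r_N/w$, by Lemma~\ref{le:finite}(a). Thus $\R'(x_N)>\lo\V'(r_N)$, and Lemma~\ref{le:finite}(b) gives $\lo\xi_i^{(N+1)}<\lo\xi_i^{(N)}$ for $i\le N$. The limits $\xi_i^*$ therefore exist, and by continuity they form an infinite chain. Letting $N\to\infty$ in Lemma~\ref{le:compare} shows that there is no other.

Since $\xi^*$ is summable, $\xi_i^*\to0$. Letting $i\to\infty$ in \eqref{eq:rec} gives $\R'(r_i(\xi^*)/w)\to\R'(0)$, so the sum of $\xi^*$ is $B$. Finally,
\[
\xi_i^*<\lo\xi_i^{(i)}=\frac{r_i(\lo\xi^{(i)})}{w}<\frac{r_i(\xi^*)}{w}.
\]
With \eqref{eq:rec} this yields $\R'(\xi_i^*)<p\R'(\xi_i^*)+q\R'(\xi_{i+1}^*)$, that is, $\xi_i^*>\xi_{i+1}^*\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:jensen}]
By concavity,
\[
\G(a)+k\G\Bigl(\frac bk\Bigr)\le(k+1)\G\Bigl(\frac{r}{k+1}\Bigr).
\]
Equality requires $a=b/k$, which holds for at most one $k$ because $r>0$. Averaging over $k$ with the law of $K$ thus gives a strict inequality. Multiply it by $q$ and add $pw\G(r/w)$. The right-hand side becomes $\E[K\G(r/K)]$, because $\Pr\{K=w\}=p$ and $\Pr\{K=k+1\}=q\Pr\{K=k\}$ for $k\ge w$.
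\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
The function $\G(z)=z\R'(z)=\R'(0)z/(1+\gamma z)$ is strictly concave, and $\E[K\G(b/K)]=b\,\up\V'(b)$ for all $b\ge0$. Let $x=\up\xi^{(N+1)}$, and take $a=x_{N+1}$, $b=r_{N+1}$, and $r=r_N>0$ in Lemma~\ref{le:jensen}. The terminal condition for $x$ reads $\up\V'(b)=\R'(a)$, so $\G(a)+b\,\up\V'(b)=r\R'(a)$. After division by $r$, the lemma becomes
\[
p\R'\Bigl(\frac{r_N}{w}\Bigr)+q\R'(x_{N+1})<\up\V'(r_N).
\]
The left-hand side is $\R'(x_N)$ by \eqref{eq:rec}. Lemma~\ref{le:finite}(b), applied to the first $N$ entries of $x$, gives $\up\xi_i^{(N+1)}>\up\xi_i^{(N)}$ for $i\le N$. Convergence follows from Lemma~\ref{le:compare}, applied to $\up\xi^{(N)}$ and the first $N$ entries of $\xi^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:gap}]
Summing a geometric series in \eqref{eq:Tinf} gives $\lo\T_N(x)=\T_\infty(x_1,\ldots,x_N,0,0,\ldots)$. Hence $\lo\Gamma_N\le\Gamma^*$ by Theorem~\ref{th:main}(b), which rests only on Proposition~\ref{pr:verify} and Theorem~\ref{th:lower}.

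Write $r_i=r_i(\xi^*)>0$, and evaluate $\up\T_N$ on the first $N$ entries of $\xi^*$. Lemma~\ref{le:jensen} with $\G=\R$ gives
\[
\up\T_{N+1}(\xi^*)-\up\T_N(\xi^*)
=pq^{N+w-1}\Bigl(pw\R\Bigl(\frac{r_N}{w}\Bigr)+q\bigl(\R(\xi_{N+1}^*)+\up\V(r_{N+1})\bigr)-\up\V(r_N)\Bigr)<0.
\]
Since $\up\V$ is bounded on $[0,B]$, the values $\up\T_N(\xi^*)$ decrease to $\T_\infty(\xi^*)=\Gamma^*$. By Lemma~\ref{le:finite}(c), $\Gamma^*\le\up\T_N(\xi^*)\le\up\Gamma_N$.

Finally, let $x=\up\xi^{(N)}$ and $r=r_N(x)>0$. By Lemma~\ref{le:finite}(c) again,
\[
\up\Gamma_N-\lo\Gamma_N\le\up\T_N(x)-\lo\T_N(x)
=pq^{N+w-1}\,\E\Bigl[K\R\Bigl(\frac rK\Bigr)-w\R\Bigl(\frac rw\Bigr)\Bigr].
\]
The bracket is zero if $K=w$. Otherwise, which has probability $q$, it is less than $K\R(r/K)\le\R'(0)r$. This proves \eqref{eq:gap}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{YU12}
J.~Yang and S.~Ulukus, ``Optimal packet scheduling in an energy harvesting communication system,'' \emph{IEEE Trans. Commun.}, vol.~60, no.~1, pp.~220--230, 2012.

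\bibitem{TY12}
K.~Tutuncuoglu and A.~Yener, ``Optimum transmission policies for battery limited energy harvesting nodes,'' \emph{IEEE Trans. Wireless Commun.}, vol.~11, no.~3, pp.~1180--1189, 2012.

\bibitem{SO16}
D.~Shaviv and A.~\"Ozg\"ur, ``Universally near optimal online power control for energy harvesting nodes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~34, no.~12, 2016, arXiv:1511.00353.

\bibitem{ABU17}
A.~Arafa, A.~Baknina, and S.~Ulukus, ``Energy harvesting networks with general utility functions: Near optimal online policies,'' 2017, arXiv:1706.00307.

\bibitem{YC20}
S.~Yang and J.~Chen, ``A maximin optimal online power control policy for energy harvesting communications,'' \emph{IEEE Trans. Wireless Commun.}, vol.~19, no.~10, 2020, arXiv:1912.02028.

\bibitem{ZC19}
A.~Zibaeenejad and J.~Chen, ``The optimal power control policy for an energy harvesting system with look-ahead: Bernoulli energy arrivals,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019, pp.~116--120, arXiv:1904.12281.

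\bibitem{ZYC22}
A.~Zibaeenejad, S.~Yang, and J.~Chen, ``On optimal power control for energy harvesting communications with lookahead,'' \emph{IEEE Trans. Wireless Commun.}, vol.~21, no.~6, 2022, arXiv:2103.13797.

\bibitem{Wu26}
H.~Wu, S.~Yang, H.~Gao, D.~Wang, J.~Chen, and G.~Yu, ``Clipped affine policy: Low-complexity near-optimal online power control for energy harvesting communications over fading channels,'' 2026, arXiv:2601.07622.

\bibitem{YC25}
S.~Yang and J.~Chen, ``Power control for battery-limited energy harvesting communications,'' \emph{Found. Trends Commun. Inf. Theory}, 2025, doi:10.1561/0100000133.

\bibitem{Kur89}
M.~Kurano, ``The existence of a minimum pair of state and policy for Markov decision processes under the hypothesis of Doeblin,'' \emph{SIAM J. Control Optim.}, vol.~27, no.~2, 1989.

\bibitem{SLP89}
N.~L. Stokey and R.~E. Lucas, Jr., with E.~C. Prescott, \emph{Recursive Methods in Economic Dynamics}. Cambridge, MA: Harvard Univ. Press, 1989.

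\bibitem{Car06}
C.~D. Carroll, ``The method of endogenous gridpoints for solving dynamic stochastic optimization problems,'' \emph{Econ. Lett.}, vol.~91, no.~3, pp.~312--320, 2006.

\bibitem{RS71}
M.~Rothschild and J.~E. Stiglitz, ``Increasing risk II: Its economic consequences,'' \emph{J. Econ. Theory}, vol.~3, no.~1, pp.~66--84, 1971.

\bibitem{EGT05}
L.~Eeckhoudt, C.~Gollier, and N.~Treich, ``Optimal consumption and the timing of the resolution of uncertainty,'' \emph{Eur. Econ. Rev.}, vol.~49, no.~3, 2005.

\end{thebibliography}

\end{document}
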